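# Test the Structure Then Refine: A Sharper Unified Regret Bound for High Dimensional Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified framework of Li, Barik and Honorio for high dimensional contextual bandits explores uniformly until the parameter is estimated, and then commits. We show that uniform exploration is needed only for testing, which can be much cheaper. Suppose the parameter lies in one of $N$ subspaces of dimension $m$ and a restricted eigenvalue condition holds. We replace the estimation complexity $m+\log N$ in the $T^{2/3}$ term of the regret by $\sqrt{m\log N}+\log N$, for any number of arms and with no minimum signal condition. This improves the known bounds for group-sparse and rectangular low-rank matrix bandits. For $s$ active groups of size $d_2$ and restricted eigenvalue $\alpha$, we prove that the minimax regret in high dimension is $\widetilde\Theta(\min\{T,\ \alpha^{-1/3}s^{2/3}d_2^{1/6}T^{2/3}+sd_2\sqrt T\})$. Committing after uniform exploration necessarily costs $d_2^{1/3}$ in place of $d_2^{1/6}$.

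## 1 Introduction

In many contextual bandit problems the parameter has more coordinates than there are rounds, and learning relies on structure such as sparsity or low rank. Li, Barik and Honorio (2022) treat these structures together. Their ESTC algorithm pulls arms uniformly for $T_0$ rounds, computes a regularized estimate, and then plays greedily. Their main theorem bounds the regret by the order of $T_0$ plus $T$ times the estimation error. Under a restricted eigenvalue (RE) condition this gives $T^{2/3}$ regret, uniformly in the number of arms $K$.

For the LASSO bandit this strategy is essentially optimal. Hao et al. (2020) showed that $T^{2/3}$ is unavoidable in high dimension, and Jang et al. (2022) found the right dependence on the sparsity and the eigenvalue. Faster rates are known under conditions on the diversity of the contexts (Oh et al., 2021), or at the price of a factor $\sqrt K$ (Foster and Rakhlin, 2020).

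For other structures, later $T^{2/3}$ bounds keep the same strategy and change the estimator. Jang et al. (2024) do so for low-rank matrices. Tran et al. (2024), the closest work to ours, use least squares over a union of subspaces. Both papers obtain better rates when the signal is well separated. Kassraie et al. (2023) use the group LASSO to select among feature maps, with regret $T^{3/4}$.

Is the estimation error really the price of exploration? We show that it is not. Ours is, to our knowledge, the first bound in this setting whose $T^{2/3}$ term is governed by the smaller cost of testing.

We build on several known ideas. The squared norm of an $m$-dimensional Gaussian mean can be tested at scale $\sqrt m$ (Baraud, 2002; Robins and van der Vaart, 2006), and Foster et al. (2019) used this phenomenon for nested model selection in contextual bandits. We also use pairwise selection among candidates (Birgé, 2006), a two-level ridge penalty (Jun et al., 2019), reward-free sampling of uncertain arms (Zanette et al., 2021), and phased elimination (Lattimore et al., 2020).

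Our contributions are the following.

- We give the Test-the-Structure-Then-Refine (TSTR) algorithm and a problem-independent regret bound for it (Theorem 3.1).
- A test finds only an approximately correct model, and a linear bandit run on such a model can amplify the model's error by $\sqrt m$ (Lattimore et al., 2020). That would cancel the gain. We show that logarithmically many alternations of testing and sampling remove the amplification (Lemma 3.3).
- We prove a matching lower bound for the group-sparse bandit, and a larger one for every algorithm that explores uniformly and then commits (Theorem 5.1).

Our theorem concerns linear rewards and exact structure, as in all the applications of Li, Barik and Honorio. Its gain is statistical: TSTR enumerates the models, whereas ESTC solves one convex program.

**Table 1.** The coefficient $A$ in the regret term $\widetilde O(A^{1/3}T^{2/3})$. Our bounds also contain $\widetilde O(m\sqrt T)$, the cost of a known model. The bounds of Jang et al. and Tran et al. concern fixed arm sets and are expressed here through the minimum eigenvalue $\alpha$.

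| Problem | Earlier | This paper |
|---|---|---|
| Union of subspaces, $\log N\le m$ | $G^2m/\alpha$ (analysis of Tran et al.) | $G^2\sqrt{m\log(eN)}/\alpha$ |
| LASSO | $s^2/\alpha$ (Jang et al., 2022) | $s^2/\alpha$ |
| Low rank, $d_1\le d_2$ | $r^2d_2/\alpha$ (Jang et al., 2024) | $r^2\sqrt{d_1d_2}/\alpha$ |
| Group sparse, bounded rows | $s^2d_2/\alpha$ (analysis of Tran et al.) | $s^2\sqrt{d_2}/\alpha$, optimal |
| Group sparse, bounded Frobenius norm | $sd_2/\alpha^2$ (Li, Barik and Honorio) | $s\sqrt{d_2}/\alpha$; see also Proposition 4.1 |

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\Pi_V$ for the orthogonal projection onto $V$. For $Q\succeq0$ let $\|x\|_Q^2=x^\top Qx$. For $v$ in the range of $Q$ let $\|v\|_{Q^{-1}}^2=v^\top Q^\dagger v$. Matrix contexts and parameters are identified with their vectorizations. The letters $C,C_0,C_1,C_2,c_0$ denote positive absolute constants, and $C$ may change between occurrences. The notation $\widetilde O$ hides powers of logarithms of $T$ and the dimensions.

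**Multiarmed contextual bandits.** In round $t\le T$, where $T\ge2$, the agent sees $\mathbf x_t=(x_{t,1},\dots,x_{t,K})\in(\mathbb R^d)^K$. It chooses $a_t$ and receives $y_t=\langle x_{t,a_t},\theta^*\rangle+\xi_{t,a_t}$. The contexts and noises are i.i.d. across rounds with unknown law, and may be dependent across arms. Given $\mathbf x_t$, each $\xi_{t,a}$ is centered and sub-Gaussian with variance proxy $1$. (Our proofs allow proxy $2$.) We set
$$\mathrm{Regret}(T)=\sum_{t=1}^T\max_a\langle x_{t,a}-x_{t,a_t},\theta^*\rangle,\qquad \Sigma=\frac1K\sum_a\mathbb E[x_{t,a}x_{t,a}^\top].$$

**Low dimensional structure.** The agent knows a family $\mathfrak M$ of $N$ subspaces, called *models*, each of dimension at most $m$, where $m\ge1$. The parameter lies in an unknown $\mathcal M^*\in\mathfrak M$. We write $\bigcup\mathfrak M$ for the union of the models.

**Example 1 (Sparse vectors).** There is one model for each support of size at most $s$. Then $m=s$ and $\log N\le s\log(ed)$.

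**Example 2 (Low-rank matrices).** Fix a $T^{-2}$-net of the unit sphere of $\mathbb R^{d_1}$ with at most $(3T^2)^{d_1}$ points. A model consists of the $d_1\times d_2$ matrices whose columns lie in the span of $r$ given net points. Then $m=rd_2$ and $\log N\le rd_1\log(3T^2)$. Appendix B handles the approximation error.

**Example 3 (Group-sparse matrices).** There is one model for each set of at most $s$ rows of a $d_1\times d_2$ matrix. Then $m=sd_2$ and $\log N\le s\log(ed_1)$.

## 3 Main results

We make two assumptions, with known constants $G\ge1$ and $\alpha\in(0,1]$.

**Assumption 1.** We have $\|\theta^*\|\le1$. Almost surely, every context $x$ satisfies $|\langle x,\theta^*\rangle|\le1$ and $\|\Pi_{\mathcal M+\mathcal M'}x\|\le G$ for all models $\mathcal M,\mathcal M'$.

**Assumption 2.** For a known real function $R$, we have $\|\theta'-\theta\|_\Sigma^2\ge\alpha\|\theta'-\theta\|^2$ whenever $\theta\in\mathcal M^*$, $\theta'\in\bigcup\mathfrak M$ and $R(\theta')\le R(\theta)$.

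**Remark 3.1.** The bound on projections is that of Tran et al. (2024). The normalization $\|x\|,\|\theta^*\|\le1$ of Li, Barik and Honorio gives Assumption 1 with $G=1$.

Their RE condition gives Assumption 2. It takes a norm $R$ that is decomposable over $(\mathcal M^*,\overline{\mathcal M}^\perp)$, where $\mathcal M^*\subseteq\overline{\mathcal M}$. It then requires $\|\Delta\|_\Sigma^2\ge\alpha\|\Delta\|^2$ on the cone $R(\Delta_{\overline{\mathcal M}^\perp})\le3R(\Delta_{\overline{\mathcal M}})$. The vector $\Delta=\theta'-\theta$ lies in this cone, because
$$R(\theta)\ge R(\theta+\Delta)\ge R(\theta)+R(\Delta_{\overline{\mathcal M}^\perp})-R(\Delta_{\overline{\mathcal M}}).$$

Throughout, we use
$$\ell=\log(eGT),\quad \Lambda=\ell+\log N,\quad \omega=\sqrt{m\Lambda}+\Lambda,\quad \nu=m+\ell,\quad \kappa=G^2/\alpha .$$

### 3.1 Oracle inequality

Suppose every model proposes an ellipsoid, given by a center $c_{\mathcal M}\in\mathcal M$ and a matrix $Q_{\mathcal M}\succeq0$ with range $\mathcal M$. The following procedure looks for an ellipsoid that nearly contains $\theta^*$.

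**Procedure Select$(n)$.**

1. Pull uniformly for $n$ rounds, obtaining a design $X\in\mathbb R^{n\times d}$ and rewards $y$. Let $\tilde\theta$ minimize $\|y-X\theta\|$ over $\bigcup\mathfrak M$.
2. Call $\mathcal M$ *admissible* if $\|X(\theta'-\theta)\|^2\ge\frac{\alpha n}2\|\theta'-\theta\|^2$ for all $\theta\in\mathcal M$ and $\theta'\in\bigcup\mathfrak M$ with $R(\theta')\le R(\theta)$.
3. For admissible $\mathcal M,\mathcal M'$ put $P=\Pi_{X(\mathcal M+\mathcal M')}$, $A=P(\omega I+XQ_{\mathcal M}X^\top)^{-1}P$, and
$$\widehat D(\mathcal M,\mathcal M')=\|y-Xc_{\mathcal M}\|_A^2-\sum_iA_{ii}(y-X\tilde\theta)_i^2 .$$
4. Let $\widehat{\mathcal M}$ minimize $\max_{\mathcal M'}\widehat D(\mathcal M,\mathcal M')$, where both models range over the admissible ones. Return $(c_{\widehat{\mathcal M}},Q_{\widehat{\mathcal M}})$. If no model is admissible, return any proposal.

**Lemma 3.1 (Oracle inequality).** *Let Assumptions 1 and 2 hold, and let $m\le T$, $\varepsilon\in(0,1]$, $\rho=\varepsilon/G$ and $n\ge C_0\kappa\omega/\varepsilon^2$. For any proposals fixed before the call, with probability at least $1-T^{-3}$ the output $(c,Q)$ satisfies*
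$$\|\theta^*-c\|_{(Q+\rho^2I)^{-1}}\le\|\theta^*-c_{\mathcal M^*}\|_{Q_{\mathcal M^*}^{-1}}+C_1 .$$

### 3.2 The general algorithm

Let $\varepsilon_*=\max\{(\kappa\omega/T)^{1/3},(m\nu/T)^{1/2}\}$ and $J=\max\{0,\lfloor\log_2(1/\varepsilon_*)\rfloor\}$. For a matrix $Z$ whose rows are contexts, define
$$W(Q,Z)=Q^{1/2}\big(I+Q^{1/2}Z^\top ZQ^{1/2}/\nu\big)^{-1}Q^{1/2}.$$

**Algorithm 1 (Test-the-Structure-Then-Refine).** Set $\mathcal A_1(\mathbf x)=[K]$. Run the following phases for $j=1,\dots,J$, stopping if round $T$ is reached.

1. Set $\varepsilon=2^{-j}$, $\rho=\varepsilon/G$ and $L=\lceil\log_2(m\nu/\varepsilon^2)\rceil$. Reset every proposal to $(c_{\mathcal M},Q_{\mathcal M})=(0,\Pi_{\mathcal M})$.
2. For epochs $k=0,\dots,L$:
   - *Test.* Let $(c,Q)=\mathrm{Select}(\lceil C_0\kappa\omega/\varepsilon^2\rceil)$ and $\Gamma=Q+\rho^2I$.
   - *Sample.* Start with $Z$ and $y$ empty. For $h_k=2^{L-k}$ rounds, pull the arm of $\mathcal A_j(\mathbf x_t)$ that maximizes $\|x_{t,a}\|_{W(Q,Z)}$. Append its context to $Z$ and its reward to $y$.
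   - *Refit.* For every model set
$$c_{\mathcal M}=\operatorname*{argmin}_{\theta\in\mathcal M}\Big\{\|\theta-c\|_{\Gamma^{-1}}^2+\tfrac1\nu\|y-Z\theta\|^2\Big\},\qquad Q_{\mathcal M}=\big(\Pi_{\mathcal M}(\Gamma^{-1}+Z^\top Z/\nu)\Pi_{\mathcal M}\big)^\dagger .$$
3. Let $(c,Q)$ be the output of the last test and $\beta=1+(C_1+C_2)(L+1)$. Define
$$w_j(\mathbf x)=\beta\Big(\varepsilon+\max_{a\in\mathcal A_j(\mathbf x)}\|x_a\|_Q\Big),$$
$$\mathcal A_{j+1}(\mathbf x)=\Big\{a\in\mathcal A_j(\mathbf x):\max_{b\in\mathcal A_j(\mathbf x)}\langle x_b-x_a,c\rangle\le2w_j(\mathbf x)\Big\}.$$

After phase $J$, pull any arm of $\mathcal A_{J+1}(\mathbf x_t)$. The constant $C_2$ is that of Lemma 3.2 below.

### 3.3 Regret analysis

**Theorem 3.1 (Problem-independent regret bound).** *Under Assumptions 1 and 2, for every $K$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\le C\ell^{5/2}\Bigg[\underbrace{\bigg(\frac{G^2(\sqrt{m\Lambda}+\Lambda)}{\alpha}\bigg)^{1/3}T^{2/3}}_{(a)}+\underbrace{\sqrt{m(m+\ell)T}}_{(b)}\Bigg].$$

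**Proof sketch.** Each test and each refit adds a constant to the confidence radius, so optimal arms are never eliminated. The widths at the end of a phase are $\widetilde O(\varepsilon)$ on average. A phase therefore uses $\widetilde O(\kappa\omega/\varepsilon^2)$ uniform pulls of constant cost and $O(m\nu/\varepsilon^2)$ other pulls of cost $\widetilde O(\varepsilon)$. The choice of $\varepsilon_*$ balances these against $T\varepsilon_*$. The full proof is in Appendix A. $\square$

**Remark 3.2.** Term (a) pays for testing and term (b) for learning inside a known model. If $\dim\mathcal M^*=m$, taking the trace of $\Sigma$ on $\mathcal M^*$ gives $m\le\kappa$. Hence $\min\{T,m\sqrt T\}\le(\kappa m)^{1/3}T^{2/3}$. Up to logarithms, our guarantee is then never worse than the explore-then-commit rate $(\kappa(m+\Lambda))^{1/3}T^{2/3}$. When $m\gg\Lambda$ and (a) dominates, it is smaller by the factor $(m/\Lambda)^{1/6}$.

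### 3.4 Radii and widths

The proof rests on Lemma 3.1 and two further lemmas, stated under the same assumptions.

**Lemma 3.2 (Radius).** *In each epoch, with probability at least $1-T^{-3}$, the refitted proposal of the true model satisfies*
$$\|\theta^*-c_{\mathcal M^*}\|_{Q_{\mathcal M^*}^{-1}}\le\|\theta^*-c\|_{\Gamma^{-1}}+C_2 .$$

**Lemma 3.3 (Width).** *Let $Q$ be the matrix returned by the last test of phase $j$, and let $\mathbf x$ be a fresh tuple of contexts. Then*
$$\mathbb E\min\Big\{1,\max_{a\in\mathcal A_j(\mathbf x)}\|x_a\|_Q\Big\}\le C\ell^{3/2}2^{-j}.$$

**Remark 3.3.** Lemma 3.3 holds whichever models the tests return. A change of model can create new uncertain directions, but their number is proportional to the length of the preceding epoch. The next epoch can therefore resolve them with half as many pulls, at a small additive loss.

## 4 Applications on existing problems

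We first bound the contexts in the dual of the regularization norm, which is weaker than bounding their Euclidean norm. Proofs are in Appendix B.

### 4.1 LASSO bandit

**Corollary 4.1.** *Let $\theta^*$ be $s$-sparse, with $\|\theta^*\|_1\le1$ and $\|x\|_\infty\le1$. Under the RE condition of Remark 3.1 for the $\ell_1$ norm, the expected regret is $\widetilde O((s^2/\alpha)^{1/3}T^{2/3})$.*

This recovers the rate of Jang et al. (2022). Here $\log N$ is comparable to $m$, so testing is no cheaper than estimation.

### 4.2 Low-rank matrix bandit

**Corollary 4.2.** *Let $d_1\le d_2$, $\operatorname{rank}\Theta^*\le r$, $\|\Theta^*\|_{\rm nuc}\le1$ and $\|X\|_{\rm op}\le1$. Suppose $\|\Delta\|_\Sigma^2\ge\alpha\|\Delta\|_F^2$ whenever $\operatorname{rank}\Delta\le2r$. Then*
$$\mathbb E[\mathrm{Regret}(T)]=\widetilde O\Big(\big(r^2\sqrt{d_1d_2}/\alpha\big)^{1/3}T^{2/3}+rd_2\sqrt T\Big).$$

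The eigenvalue condition here differs from the cone condition of Remark 3.1. It is weaker than $\lambda_{\min}(\Sigma)\ge\alpha$, the condition used in Table 1.

### 4.3 Group-sparse matrix bandit

**Corollary 4.3.** *Let $\Theta^*$ have at most $s$ nonzero rows, with $\sum_i\|\Theta_i^*\|\le1$, and let every row of every context have norm at most $1$. Under the RE condition of Remark 3.1 for the $\ell_{1,2}$ norm,*
$$\mathbb E[\mathrm{Regret}(T)]=\widetilde O\Big(\big(s^2\sqrt{d_2}/\alpha\big)^{1/3}T^{2/3}+sd_2\sqrt T\Big).$$
*If instead $\|X\|_F,\|\Theta^*\|_F\le1$, then $s^2$ may be replaced by $s$.*

### 4.4 The Euclidean normalization

Combined with the RE condition, the Euclidean normalization makes all three problems effectively low dimensional. This is why we have concentrated on the dual normalization.

**Proposition 4.1.** *Suppose $\|x\|,\|\theta^*\|\le1$ and the RE condition of Remark 3.1 holds. Up to powers of $\log(dKT)$, a polynomial-time algorithm has expected regret $O(\sqrt{T/\alpha})$ in the LASSO and group-sparse problems. In the low-rank problem with $\operatorname{rank}\Theta^*=r\ge1$, the corresponding bound is $O(\sqrt T/(r\alpha))$.*

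## 5 Optimality in the group-sparse matrix bandit

The row normalization of Corollary 4.3 forces $\alpha\le1/d_2$. The next theorem covers this range up to a constant factor.

**Theorem 5.1.** *Let $s\ge2$, $d_1\ge100sT$ and $0<\alpha\le1/(8d_2)$. There are a finite $K$ and a context distribution, with rows of norm at most $1$ and $\Sigma\succeq\alpha I$, such that the following hold under $N(0,1)$ noise. The suprema are over $\Theta^*$ with at most $s$ nonzero rows and $\sum_i\|\Theta^*_i\|\le1$.*

*(i) Every algorithm satisfies*
$$\sup\mathbb E[\mathrm{Regret}(T)]\ge c_0\min\Big\{T,\ \big(s^2\sqrt{d_2}/\alpha\big)^{1/3}T^{2/3}+sd_2\sqrt T\Big\}.$$

*(ii) Every algorithm that pulls uniformly for a fixed number $T_0$ of rounds and ignores all later rewards satisfies*
$$\sup\mathbb E[\mathrm{Regret}(T)]\ge c_0\min\big\{T,\ (s^2d_2/\alpha)^{1/3}T^{2/3}\big\}.$$

**Remark 5.1.** The proof is in Appendix C and uses exponentially many arms. Among bounds that are uniform in $K$, Corollary 4.3 is therefore optimal in $s$, $d_2$, $\alpha$ and $T$ simultaneously, up to logarithms. For example, let $\alpha\asymp1/d_2$ and $T\ge s^2d_2^3$. The minimax regret is then $\widetilde\Theta(s^{2/3}d_2^{1/2}T^{2/3})$, while ESTC incurs $\Omega(s^{2/3}d_2^{2/3}T^{2/3})$ whatever estimator it uses.

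## References

- Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.
- L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré*, 2006.
- D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.
- D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
- K. Jang, C. Zhang, K.-S. Jun. PopArt: efficient sparse regression and experimental design for optimal sparse linear bandits. *NeurIPS*, 2022.
- K. Jang, C. Zhang, K.-S. Jun. Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. *ICML*, 2024.
- K.-S. Jun, R. Willett, S. Wright, R. Nowak. Bilinear bandits with low-rank structure. *ICML*, 2019.
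- P. Kassraie, N. Emmenegger, A. Krause, A. Pacchiano. Anytime model selection in linear bandits. *NeurIPS*, 2023.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- W. Li, A. Barik, J. Honorio. A simple unified framework for high dimensional bandit problems. *ICML*, 2022. arXiv:2102.09626.
- Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.
- M. Oh, G. Iyengar, A. Zeevi. Sparsity-agnostic Lasso bandit. *ICML*, 2021.
- J. Robins, A. van der Vaart. Adaptive nonparametric confidence sets. *Ann. Statist.*, 2006.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- N. P. Tran, T. A. Ta, D. Mandal, L. Tran-Thanh. Symmetric linear bandits with hidden symmetry. *NeurIPS*, 2024.
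- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- A. Zanette, K. Dong, J. Lee, E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.

# Supplementary Materials

## A Proof of the main theorem

### A.1 Technical lemmas

**Lemma A.1** (Hanson–Wright; Rudelson and Vershynin, 2013). *Let $\xi$ have independent centered coordinates with variance proxy at most $2$, and let $u\ge1$. For a fixed vector $b$ and matrix $B$, each of the following holds with probability at least $1-2e^{-u}$:*

1. $|\langle b,\xi\rangle|\le C\|b\|\sqrt u$;
2. $|\xi^\top B\xi|\le C(\|B\|_F\sqrt u+\|B\|_{\rm op}u)$, *if $B$ has zero diagonal*;
3. $\|B\xi\|\le C\|B\|_{\rm op}\sqrt{\operatorname{rank}B+u}$.

**Lemma A.2** (Matrix Chernoff; Tropp, 2012). *Let $Y_1,\dots,Y_n$ be independent $p\times p$ matrices with $0\preceq Y_i\preceq bI$ and $\mathbb EY_i=I$. Then $\frac1n\sum_iY_i\succeq\frac23I$ with probability at least $1-pe^{-n/(18b)}$.*

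We also use the ridge identity, valid for $\lambda>0$:
$$\mu^\top(\lambda I+BB^\top)^{-1}\mu=\min_z\big\{\|z\|^2+\|\mu-Bz\|^2/\lambda\big\}.\tag{1}$$

### A.2 Proof of Lemma 3.1

**Step 1: the true model is admissible.** Fix $\mathcal M'$ and let $V=\mathcal M^*+\mathcal M'$. Working on $V$, put
$$B=\Pi_V\Sigma\Pi_V+\tfrac\alpha2I,\qquad Y_i=B^{-1/2}\big(\Pi_Vx_ix_i^\top\Pi_V+\tfrac\alpha2I\big)B^{-1/2}.$$
Then $\mathbb EY_i=I$ and $0\preceq Y_i\preceq3\kappa I$. We have $n\ge C_0\kappa\Lambda$ and $\dim V\le2T$. For $C_0$ large, Lemma A.2 and a union bound over $\mathcal M'$ give, with probability at least $1-T^{-3}/2$,
$$\tfrac1n\|Xv\|^2+\tfrac\alpha2\|v\|^2\ge\tfrac23\big(\|v\|_\Sigma^2+\tfrac\alpha2\|v\|^2\big)\quad\text{for all such }V\text{ and }v\in V.$$
By Assumption 2, $\mathcal M^*$ is then admissible. We condition on such a design and write $y=X\theta^*+\xi$.

**Step 2: admissible pairs.** Let $\mathcal M,\mathcal M'$ be admissible. Every $v\in\mathcal M+\mathcal M'$ equals $\theta'-\theta$ with $\theta\in\mathcal M$ and $\theta'\in\mathcal M'$. Apply the admissibility of the model whose element has the larger value of $R$. For $C_0\ge2$ this gives
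$$\|Xv\|^2\ge\tfrac{\alpha n}2\|v\|^2\ge\omega\rho^{-2}\|v\|^2 .\tag{2}$$
Hence $P_{ii}=\sup_v\langle x_i,v\rangle^2/\|Xv\|^2\le G^2\rho^2/\omega\le1/\omega$. Let $\bar A$ be the diagonal part of $A$. Since $0\preceq A\preceq P/\omega$,
$$\|A\|_{\rm op}\le\omega^{-1},\qquad\|A\|_F\le\sqrt{2m}\,\omega^{-1},\qquad\|\bar A\|_{\rm op}\le\omega^{-2}.$$

**Step 3: accuracy of the statistic.** Put $\mu=X(\theta^*-c_{\mathcal M})$, $D=D(\mathcal M,\mathcal M')=\mu^\top A\mu$ and $e=X(\theta^*-\tilde\theta)$. Then
$$\widehat D-D=2\mu^\top A\xi+\xi^\top(A-\bar A)\xi-2e^\top\bar A\xi-e^\top\bar Ae .$$
Apply Lemma A.1 with $u=C\Lambda$, using $\|A\mu\|^2\le D/\omega$, $\Lambda\le\omega$ and $m+\Lambda\le\omega^2$. With probability at least $1-T^{-3}/2$, for all admissible pairs and all projections $P''=\Pi_{X(\mathcal M^*+\mathcal M'')}$ with $\mathcal M''\in\mathfrak M$,
$$|\mu^\top A\xi|\le C\sqrt D,\qquad|\xi^\top(A-\bar A)\xi|\le C,\qquad\|P''\xi\|\le C\omega,\qquad\|P''\bar A\xi\|\le C/\omega .$$
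Choose $\mathcal M''$ containing $\tilde\theta$, so that $e=P''e$. The least squares inequality $\|\xi+e\|\le\|\xi\|$ gives $\|e\|\le2\|P''\xi\|\le C\omega$. The last two terms of $\widehat D-D$ are therefore bounded by a constant, and $|\widehat D-D|\le C(1+\sqrt D)$. Treating $D\ge1$ and $D<1$ separately, we obtain
$$\Big|\sqrt{\max\{\widehat D,0\}}-\sqrt D\Big|\le C .$$
By the choice of $\widehat{\mathcal M}$,
$$\sqrt{D(\widehat{\mathcal M},\mathcal M^*)}\le\max_{\mathcal M'}\sqrt{D(\mathcal M^*,\mathcal M')}+C_1 .\tag{3}$$

**Step 4: conclusion.** Every pair in (3) contains $\mathcal M^*$, so $P\mu=\mu$. By (1), for these pairs
$$D(\mathcal M,\mathcal M')=\min_z\Big\{\|z\|^2+\big\|X(\theta^*-c_{\mathcal M}-Q_{\mathcal M}^{1/2}z)\big\|^2/\omega\Big\}.$$
For $\mathcal M=\mathcal M^*$ we can make the second term vanish, so $D\le\|\theta^*-c_{\mathcal M^*}\|^2_{Q_{\mathcal M^*}^{-1}}$. For the pair $(\widehat{\mathcal M},\mathcal M^*)$, (2) and (1) give
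$$D\ge\min_z\big\{\|z\|^2+\rho^{-2}\|\theta^*-c-Q^{1/2}z\|^2\big\}=\|\theta^*-c\|^2_{(Q+\rho^2I)^{-1}} .$$
Substituting both bounds in (3) proves the lemma. $\square$

### A.3 Proof of Lemma 3.2

By the definition of the refit,
$$\|v\|^2_{Q_{\mathcal M}^{-1}}=\|v\|^2_{\Gamma^{-1}}+\|Zv\|^2/\nu\qquad(v\in\mathcal M).\tag{4}$$
Let $v=c_{\mathcal M^*}-\theta^*$ and $\xi=y-Z\theta^*$. Stationarity of $c_{\mathcal M^*}$ in the direction $v$ gives
$$\|v\|^2_{Q_{\mathcal M^*}^{-1}}=v^\top\Gamma^{-1}(c-\theta^*)+\frac{\langle\xi,Zv\rangle}\nu\le\|v\|_{Q_{\mathcal M^*}^{-1}}\Big(\|c-\theta^*\|_{\Gamma^{-1}}+\frac{\|\Pi_{Z\mathcal M^*}\xi\|}{\sqrt\nu}\Big).$$
The sampling step does not use its own rewards to choose arms. Given the earlier history and the contexts of this step, $Z$ is therefore fixed and $\xi$ has independent sub-Gaussian coordinates. Lemma A.1 gives $\|\Pi_{Z\mathcal M^*}\xi\|\le C_2\sqrt\nu$ with probability at least $1-T^{-3}$. $\square$

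### A.4 Proof of Lemma 3.3

We begin with a deterministic lemma on the effect of changing the model.

**Lemma A.3.** *Consider an epoch with selected model $\widehat{\mathcal M}$, selected matrix $Q$, and a design $Z$ with $h$ rows. Let $W=W(Q,Z)$. For every model $\mathcal M$, the refitted matrix satisfies $Q_{\mathcal M}\preceq Q+\rho^2I$ and*
$$Q_{\mathcal M}\preceq(1+1/L)W+2\rho^2\Pi+F,$$
*where $\Pi=\Pi_{\widehat{\mathcal M}+\mathcal M}$, $F\succeq0$ and $\operatorname{rank}F\le2Lh\varepsilon^2/\nu$.*

**Proof.** To prove $Q_{\mathcal M}\preceq B$ for some $B\succeq0$, it suffices to show that $|\langle x,v\rangle|\le\|x\|_B\|v\|_{Q_{\mathcal M}^{-1}}$ for all $x\in\mathbb R^d$ and $v\in\mathcal M$, and then take $v=Q_{\mathcal M}x$. By (4) this holds for $B=\Gamma$, which is the first claim.

Put $S=Z/\sqrt\nu$ and $E=I-WS^\top S$. The definition of $W$ gives $W(I+S^\top SQ)=Q$ and $SWS^\top\preceq I$. Thus $EQ=W$, and
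$$EQE^\top+WS^\top SW=W.\tag{5}$$
For $v\in\mathcal M$ let $g=\Gamma^{-1}v$. Since $\rho^2g=v-Qg$, we have $g=\Pi g$. Therefore
$$v=Ev+WS^\top Sv=EQ^{1/2}\,[Q^{1/2}g]+\rho E\Pi\,[\rho g]+WS^\top[Sv].$$
By (4), the squared norms of the three bracketed vectors sum to $\|v\|^2_{Q_{\mathcal M}^{-1}}$. Cauchy–Schwarz and (5) now give
$$Q_{\mathcal M}\preceq W+\rho^2E\Pi E^\top\preceq W+2\rho^2\Pi+W^{1/2}HW^{1/2},$$
where $H=2\rho^2\,W^{1/2}S^\top S\,\Pi\,S^\top SW^{1/2}$.

Since $\|W^{1/2}S^\top\|_{\rm op}\le1$, Assumption 1 yields $\operatorname{tr}H\le2\rho^2\|S\Pi\|_F^2\le2h\varepsilon^2/\nu$. Hence at most $2Lh\varepsilon^2/\nu$ eigenvalues of $H$ exceed $1/L$. Let $H_+$ be the corresponding spectral part of $H$. Then $H\preceq I/L+H_+$, and we take $F=W^{1/2}H_+W^{1/2}$. $\square$

We now prove Lemma 3.3. Condition on the history before phase $j$, which fixes the map $\mathcal A_j$. For $B\succeq0$ define the monotone function
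$$\Psi(B)=\mathbb E_{\mathbf x}\log\Big(1+\max_{a\in\mathcal A_j(\mathbf x)}\|x_a\|_B^2/\nu\Big).$$
Let $Q_k$ and $Z_k$ be the selected matrix and the design of epoch $k$. Put
$$W_k=W(Q_k,Z_k),\qquad\gamma_k=\log\det(I+Z_kQ_kZ_k^\top/\nu),\qquad g_k=\mathbb E\gamma_k/h_k .$$

**Initial value.** Lemma A.3 gives $\|Q_k\|_{\rm op}\le1+k\rho^2$. The range of $Q_k$ is a model, so $\|x\|^2_{Q_k}\le G^2+L$ for every context $x$. Also $h_k\le2^L\le2T$. Each eigenvalue of $Z_kQ_kZ_k^\top$ therefore contributes at most $C\ell$ to $\gamma_k$. In particular,
$$g_0\le Cm\ell/2^L\le C\ell\varepsilon^2/\nu .$$

**Effect of sampling.** Let $z_i$ be the rows of $Z_k$, and let $W_{k,i}$ be the value of $W(Q_k,\cdot)$ after $i$ rows. The matrix determinant lemma gives
$$\gamma_k=\sum_i\log\big(1+\|z_i\|^2_{W_{k,i-1}}/\nu\big).$$
Each $z_i$ maximizes this norm over the active arms of a fresh tuple, and $W_{k,i-1}\succeq W_k$. Hence
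$$g_k=\frac1{h_k}\sum_i\mathbb E\Psi(W_{k,i-1})\ge\mathbb E\Psi(W_k).\tag{6}$$

**Effect of changing the model.** Whichever model is selected next, Lemma A.3 gives $Q_{k+1}\preceq B+F$, with $B=(1+1/L)W_k+2\rho^2\Pi$ and $f=\operatorname{rank}F\le4Lh_{k+1}\varepsilon^2/\nu$. Write $Z=Z_{k+1}$, with rows $z_i$. By Weyl's inequality, $\lambda_{i+f}(ZQ_{k+1}Z^\top)\le\lambda_i(ZBZ^\top)$, where eigenvalues are listed in decreasing order.

We use this, then Hadamard's inequality, and then $\log(1+(1+\delta)a+b)\le(1+\delta)\log(1+a)+b$ for $a,b,\delta\ge0$:
$$\begin{aligned}\gamma_{k+1}&\le C\ell f+\log\det(I+ZBZ^\top/\nu)\\&\le C\ell f+\sum_{i=1}^{h_{k+1}}\Big[\Big(1+\frac1L\Big)\log\Big(1+\frac{\|z_i\|^2_{W_k}}\nu\Big)+\frac{2\varepsilon^2}\nu\Big].\end{aligned}$$
Each $z_i$ is an active arm of a tuple drawn independently of $W_k$. So each logarithm in the sum has expectation at most $\mathbb E\Psi(W_k)$. With (6), we get
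$$g_{k+1}\le(1+1/L)g_k+C\ell L\varepsilon^2/\nu .$$

**Conclusion.** Iterating $L\le C\ell$ times gives $g_L\le C\ell^3\varepsilon^2/\nu$. The last epoch has $h_L=1$, so $g_L=\mathbb E\Psi(Q_L)$. Finally, $\min\{1,w\}^2\le2\nu\log(1+w^2/\nu)$ for $w\ge0$, and Jensen's inequality completes the proof. $\square$

### A.5 Proof of Theorem 3.1

It suffices to bound the regret by $C\ell^{5/2}T\varepsilon_*$. A round costs at most $2$, so we may assume $\varepsilon_*\le1/2$. Then $J\ge1$ and $m\le T$. For the analysis, let all $J$ phases finish even if they pass round $T$.

Let $\mathcal E$ be the event that the conclusions of Lemmas 3.1 and 3.2 hold in all epochs. There are $O(\log^2T)$ epochs, so $\mathcal E^c$ contributes $O(1)$ to the expected regret.

Each phase starts with $\|\theta^*-c_{\mathcal M^*}\|_{Q_{\mathcal M^*}^{-1}}=\|\theta^*\|\le1$. On $\mathcal E$, alternating the two lemmas shows that the last test of the phase satisfies $\|\theta^*-c\|_{\Gamma^{-1}}\le\beta$. Let $\Pi=\Pi_{\widehat{\mathcal M}+\mathcal M^*}$. For every context $x$,
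$$|\langle x,\theta^*-c\rangle|=|\langle\Pi x,\theta^*-c\rangle|\le\beta\|\Pi x\|_\Gamma\le\beta(\|x\|_Q+\varepsilon).$$
By induction on $j$, optimal arms are never eliminated on $\mathcal E$, and every arm of $\mathcal A_{j+1}(\mathbf x)$ has gap at most $\min\{2,4w_j(\mathbf x)\}$. Since $\beta\le C\ell$, Lemma 3.3 gives
$$\mathbb E\min\{2,4w_j(\mathbf x)\}\le C\ell^{5/2}2^{-j}.$$

We now add the three kinds of pulls, using $\varepsilon_*\le2^{-J}<2\varepsilon_*$.

- The uniform pulls cost at most $C\ell\sum_{j\le J}\kappa\omega4^j\le C\ell\kappa\omega/\varepsilon_*^2\le C\ell T\varepsilon_*$.
- Phase $j$ has at most $4m\nu4^j$ other pulls, each contributing at most $C\ell^{5/2}2^{-j}$ in expectation. For $j=1$ this holds because gaps are at most $2$. The total is at most $C\ell^{5/2}m\nu/\varepsilon_*\le C\ell^{5/2}T\varepsilon_*$.
- The pulls after phase $J$ cost at most $C\ell^{5/2}T\varepsilon_*$. $\square$

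## B Proofs for the applications

**Corollaries 4.1 and 4.3.** A sum of two models involves at most $2s$ coordinates or rows. So Assumption 1 holds with $G^2=2s$, or with $G=1$ under the Frobenius normalization. Remark 3.1 gives Assumption 2. Example 3 gives $m=sd_2$ and $\omega=\widetilde O(s\sqrt{d_2})$, and Theorem 3.1 applies. The LASSO case is $d_2=1$, where $\min\{T,s\sqrt T\}\le s^{2/3}T^{2/3}$. $\square$

**Corollary 4.2.** In Example 2, every element of a sum of two models has rank at most $2r$. So we may take $G^2=2r$, and Assumption 2 holds with $R\equiv0$. Also $m=rd_2$ and $\omega=\widetilde O(r\sqrt{d_1d_2})$.

Replace each left singular vector of $\Theta^*$ by its nearest net point. The resulting matrix $\Theta^\circ$ lies in a model, with $\|\Theta^\circ\|_{\rm nuc}\le1$ and $\|\Theta^\circ-\Theta^*\|_{\rm nuc}\le T^{-2}$.

For each arm let $b=\langle X,\Theta^*-\Theta^\circ\rangle$. Independently subtract $\operatorname{sign}(b)$ from its reward with probability $|b|\le T^{-2}$. The modified rewards follow the parameter $\Theta^\circ$ with noise of variance proxy at most $5/4$, so Theorem 3.1 applies to them. The two runs coincide with probability at least $1-1/T$, and their gaps differ by at most $2T^{-2}$. Their expected regrets therefore differ by $O(1)$. $\square$

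**Proposition 4.1.** Li, Wang and Zhou (2019) give a polynomial-time algorithm with expected regret $\sqrt{pT}\,\mathrm{polylog}(pKT)$. It applies to $K$ obliviously chosen contexts per round, with the contexts and the parameter in the unit ball of $\mathbb R^p$ and sub-Gaussian noise. It remains to reduce the dimension.

In the group-sparse problem, which includes the LASSO as $d_2=1$, the RE condition gives $\mathbb E\|X_i\|^2\ge\alpha d_2$ for every active row $i$ under a uniform pull. Make $\lceil8\log(d_1T)/(\alpha d_2)\rceil$ uniform pulls, and keep the rows whose average squared norm is at least $\alpha d_2/2$. By the Chernoff bound, all active rows are kept with probability at least $1-1/T$. The averages sum to at most $1$, so at most $2/\alpha$ coordinates remain. The initial pulls cost $\widetilde O(\min\{T,1/\alpha\})\le\widetilde O(\sqrt{T/\alpha})$.

In the low-rank problem, the RE cone contains $\overline{\mathcal M}$, whose dimension is $r(d_1+d_2-r)\ge r\max\{d_1,d_2\}$. Since $\alpha\dim\overline{\mathcal M}\le\operatorname{tr}\Sigma\le1$, the full dimension already satisfies $d_1d_2\le(r\alpha)^{-2}$. $\square$

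## C Proof of Theorem 5.1

### C.1 The instance

As in Hao et al. (2020), we include arms that are informative but costly. Put $p=d_2$, $k=s-1$, $q=100T$ and $\mathbb V=\{\pm p^{-1/2}\}^p$. Label one row $0$, and label $kq$ other rows by the pairs $(l,u)\in[k]\times[q]$. There are two kinds of arms.

- *Ordinary arms.* There is one for each $(u_l,w_l)_{l\le k}\in([q]\times\mathbb V)^k$. Its row $(l,u_l)$ equals $w_l$ for each $l$, and its other rows vanish.
- *Probes.* These are identical copies of one matrix, redrawn in each round. Its entry $(0,1)$ is $1/2$, and its other entries are independent and uniform on $\{\pm\sqrt{2\alpha}\}$.

Take enough copies that the ordinary arms form at most a fraction $\alpha p\le1/8$ of all arms. All rows have norm at most $1$, and
$$\Sigma\succeq\tfrac78\operatorname{diag}(1/4,2\alpha,\dots,2\alpha)\succeq\alpha I.$$

For $0<b\le1/(4k)$, draw $U_l\in[q]$ and $v_l\in\mathbb V$ independently and uniformly. The parameter has entry $(0,1)$ equal to $-1/2$, row $(l,U_l)$ equal to $bv_l$, and zeros elsewhere. The optimal mean is $kb$, and a probe has gap at least $1/4\ge kb$.

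Say that an arm *matches* $(l,i)\in[k]\times[p]$ if it is ordinary, $u_l=U_l$ and $w_{l,i}=v_{l,i}$. Every arm satisfies
$$\text{gap}\ \ge\ \frac bp\cdot\#\{\text{pairs it does not match}\}.\tag{7}$$
Fix an algorithm. Let $\mathcal R$ be the supremum of its expected regret over all these parameters and all such $b$.

### C.2 Two bounds from Assouad's argument

Flipping $v_{l,i}$ changes the mean of an ordinary arm by at most $2b/p$. It changes the mean of a probe by $2b\sqrt{2\alpha/p}\le b/p$.

Suppose every such flip changes the law of the data used by the algorithm by at most $1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is at most $1/2$. In each round, each pair is then unmatched with probability at least $1/4$, averaged over the prior. By (7), $\mathcal R\ge Tkb/4$.

For an arbitrary algorithm the divergence is at most $2Tb^2/p^2$. Taking $b=\min\{1/(4k),p/(2\sqrt T)\}$ gives
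$$\mathcal R\ge\min\{T/16,\ kp\sqrt T/8\}.\tag{8}$$

For an algorithm as in (ii), the divergence is at most
$$T_0\big(\alpha p\cdot2b^2/p^2+4\alpha b^2/p\big)=6\alpha T_0b^2/p.$$
Take $b=\min\{1/(4k),\sqrt{p/(12\alpha T_0)}\}$. Then either $\mathcal R\ge T/16$ or $\mathcal R^2\ge T^2k^2p/(192\alpha T_0)$. The uniform pulls also give $\mathcal R\ge7T_0/32$. Multiplying the last two bounds proves (ii).

### C.3 The cost of detecting the rows

We may assume $\mathcal R<T/64$. Then (8) gives $\mathcal R\ge p/8$, so $n=\lceil32\mathcal R\rceil$ satisfies $p\le n\le40\mathcal R\le T$. Each probe costs at least $1/4$. By Markov's inequality, the algorithm makes more than $n$ probes with probability at most $1/8$. Choose
$$b=\min\Big\{\frac1{4k},\Big(\frac{\sqrt p}{16\alpha n}\Big)^{1/2}\Big\},\qquad\sigma=b\sqrt{2\alpha}.$$
Then $n\sigma^2\le\sqrt p/8$ and $p\sigma^2\le1$.

Modify the algorithm to halt when it requests probe number $n+1$. If it reaches the horizon with fewer than $n$ probes, let it complete them in extra rounds. It now probes at a set of times $\tau=\{t_1<\dots<t_n\}\subseteq[2T]$, and makes at most $T$ ordinary pulls.

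**Change of measure.** Fix $l$. Condition on the algorithm's internal randomness and on $(U_{l'},v_{l'})$ for $l'\ne l$. We use the following notation.

- $\mathbb P_0$ is the law of the run when all rows $(l,\cdot)$ of the parameter vanish.
- $\mathbb P_u$ is the law when $U_l=u$ and $v_l$ is uniform.
- $E_u$ is the event that an ordinary arm with $u_l=u$ is pulled.
- $\zeta_{t,u}\in\{\pm1\}^p$ is the sign vector of row $(l,u)$ of the probe in round $t$.
- $\eta_i$ is the reward of the $i$th probe minus its mean under the parameter of $\mathbb P_0$.

On $E_u^c$, the likelihood ratio $d\mathbb P_u/d\mathbb P_0$ equals
$$Y_u=\mathbb E_v\prod_{i=1}^n\exp\Big(\sigma\langle\zeta_{t_i,u},v\rangle\eta_i-\tfrac12\sigma^2\langle\zeta_{t_i,u},v\rangle^2\Big).$$
Therefore
$$\mathbb P_u(E_u)=1-\mathbb E_0[\mathbf 1_{E_u^c}Y_u]\le\mathbb P_0(E_u)+\mathbb E_0(1-Y_u)_+ .\tag{9}$$
The average of $\mathbb P_0(E_u)$ over $u$ is at most $T/q=1/100$.

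**Removing the adaptive choice of probe times.** Under $\mathbb P_0$, the vector $\eta\sim N(0,I_n)$ and the arrays $\zeta_u=(\zeta_{t,u})_{t\le2T}$, $u\in[q]$, are mutually independent. Their mutual informations therefore satisfy
$$\sum_uI(\zeta_u;\tau,\eta)\le I(\zeta_1,\dots,\zeta_q;\tau\mid\eta)\le2T\log2 .$$
Let $\widetilde{\mathbb E}$ denote expectation under the product of the laws of $\zeta_u$ and $(\tau,\eta)$. By the inequalities of Pinsker and Jensen, replacing $\mathbb E_0(1-Y_u)_+$ by $\widetilde{\mathbb E}(1-Y_u)_+$ costs at most $\sqrt{T\log 2/q}\le1/10$ on average over $u$.

**Second moment.** Under the product law, the $\zeta_{t_i,u}$ are i.i.d. uniform sign vectors independent of $\eta$, and $\widetilde{\mathbb E}Y_u=1$. We use $e^z\le1+z+z^2$ for $|z|\le1$, together with $\mathbb E_\zeta\langle\zeta,v\rangle^2\langle\zeta,v'\rangle^2\le3$. For independent uniform $v,v'\in\mathbb V$,
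$$\begin{aligned}\widetilde{\mathbb E}Y_u^2&=\mathbb E_{v,v'}\Big(\mathbb E_\zeta e^{\sigma^2\langle\zeta,v\rangle\langle\zeta,v'\rangle}\Big)^n\le\mathbb E_{v,v'}e^{n\sigma^2\langle v,v'\rangle+3n\sigma^4}\\&\le\exp\Big(\frac{n^2\sigma^4}{2p}+3n\sigma^4\Big)\le e^{7/128}.\end{aligned}$$
The last step uses $n^2\sigma^4\le p/64$ and $p\le n$. Hence
$$\widetilde{\mathbb E}(1-Y_u)_+=\tfrac12\widetilde{\mathbb E}|1-Y_u|\le\tfrac12\sqrt{e^{7/128}-1}\le\tfrac18 .$$

**Conclusion.** The average of (9) over $u$ is at most $1/100+1/10+1/8<1/4$. So, for each $l$, the original algorithm ever pulls an ordinary arm with $u_l=U_l$ with probability at most $1/4+1/8$. By (7), $\mathcal R\ge\frac58Tkb$.

Since $\mathcal R<T/64$, we have $b<1/(4k)$. Thus $b^2=\sqrt p/(16\alpha n)\ge\sqrt p/(640\alpha\mathcal R)$, and
$$\mathcal R^3\ge\frac{25}{64\cdot640}\cdot\frac{k^2\sqrt p\,T^2}{\alpha}.$$
Together with (8) and $k\ge s/2$, this proves (i). $\square$
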